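# Certified $V$-fold inference for arbitrary estimators: Wald-length intervals and bands without assuming asymptotic linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald and jackknife intervals for machine-learning estimators rest on asymptotic linearity, which the analyst can rarely verify. We show that this assumption can be checked on the same data at no asymptotic cost in length. The procedure refits the estimator within the folds of repeated random $V$-fold partitions. It reports a Wald-type interval if the refits behave like fold means, and their range otherwise. For *every* estimator and distribution, it misses the median of the estimator at sample size $n/V$ with probability at most
$$\sup_{c\ge0}\ \frac{P(|Z+c|>z)}{\{2\Phi(c/\sqrt V)\}^{V}}+\varepsilon ,$$
where $z$ is the critical value and $\varepsilon$ is made small by a number of refits that does not depend on $n$. For asymptotically linear estimators the interval is asymptotically the Wald interval. No Wald-equivalent procedure can improve the supremum, even for the sample mean. At the 95% level the supremum equals $0.05$ once $V\ge5$, whereas for $V\le4$ no bounded interval is valid. We extend the result to simultaneous bands and to biased estimators with unknown convergence rates and non-Gaussian limits.

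## 1. Introduction

Most inference for semiparametric estimators begins by replacing the estimator with an average of influence-function values. Resampling can spare the analyst from deriving that function. Li, Ertefaie and van der Laan (2026) show that $V$ leave-fold-out refits give a valid $t_{V-1}$ interval for any asymptotically linear estimator. The linear expansion itself, however, must still be assumed.

For adaptive estimators this is the difficult step. Li et al. leave it unverified for the data-adaptive highly adaptive lasso (HAL). It can also be false: total variation denoising, which is univariate zero-order HAL, can have a non-Gaussian limit (arXiv:2612.50448). Li et al. therefore suggest comparing the jackknife bias estimate with the standard error, and note that coverage after acting on this diagnostic is not controlled.

We ask whether such a diagnostic can replace the assumption. There are two reasons for doubt. Pretests usually destroy uniform coverage (Leeb and Pötscher, 2005). Moreover, an algorithm may look linear on the observed sample and behave quite differently on other, equally likely samples. Nevertheless the answer is yes, and the price can be computed exactly.

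Our contributions are fivefold. First, we give a procedure whose coverage bound holds uniformly over all estimators, distributions and sample sizes, without moment, stability or smoothness conditions (Theorem 1). Second, we show that it reproduces the Wald interval for asymptotically linear estimators, and that passing its check characterizes asymptotic linearity (Theorem 2). Third, we prove a matching lower bound (Theorem 3), from which five folds are necessary and sufficient at the 95% level (Corollary 1). Fourth, we obtain simultaneous bands that reduce to the usual Gaussian maximum band under linearity (Theorem 4). Finally, we allow a bias as large as the standard error, or larger, provided that it shrinks with the sample size (Theorem 5).

**Table 1.** General-purpose 95% intervals.

| Feature | $V$-fold jackknife | Subsampling | HulC, six folds | Certified $V$-fold |
|---|---|---|---|---|
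| Needed to cover the parameter | Asymptotic linearity | A limit law | Small median bias | Small median bias |
| Uniform over all estimators | No | No | Yes | Yes |
| Length relative to Wald, under linearity | $\to1$ as $V\to\infty$ | $\to1$ | 1.58 on average | $\to1$ |
| Size of a refit | $n-n/V$ | $o(n)$ | $n/6$ | $n/5$ |

Sections 3–5 present the procedure and its theory. Section 6 treats bands, Section 7 treats bias, and Section 8 discusses scope. Proofs are in Appendix A.

## 2. Related Work

Intervals from a few refits include the grouped jackknife, batching and the cheap bootstrap (Lam, 2022). He and Lam (2024) prove that they are optimal in a class of procedures whose refits are jointly asymptotically normal. Subsampling dispenses with normality (Politis and Romano, 1994) and with knowledge of the rate (Bertail, Politis and Romano, 1999). It needs a limit law and subsamples of size $o(n)$, and it need not be uniformly valid (Andrews and Guggenberger, 2010).

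The closest method is the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024), which builds on Hartigan (1969). The range of $V$ independent fold estimates covers their median with probability at least $1-2^{1-V}$ for any estimator. We take both the median target and the use of a range from that work. The HulC is longer than the Wald interval. Using inner order statistics of more folds (Paul and Kuchibhotla, 2024) retains the factor $\sqrt{\pi/2}$ of the sign test. For means, Minsker (2023) recovers efficiency through overlapping blocks, and Romano and Wolf (2000) combine finite-sample validity with efficiency for bounded data. We know of no earlier interval that does so for arbitrary estimators.

Diagnostics form a third line of work. Kleiner et al. (2013) assess the bootstrap empirically. Liu, Mukherjee and Robins (2020) test the coverage of Wald intervals for doubly robust functionals. Kim and Barber (2023) show that black-box tests of stability have little power when data are limited. Hartigan (1975) relates joint normality of subsample values to mean-like behavior under sample splitting, which anticipates the converse in Theorem 2. Our analysis has to work on an event of arbitrary probability, selected by the data. It adapts self-correction from linearity testing (Blum, Luby and Rubinfeld, 1993) and uses reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013). The lower bound uses the contamination device of Bahadur and Savage (1956).

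## 3. Notation

Let $O_1,\dots,O_n$ be i.i.d. from $P_0$, with empirical measure $P_n$, and let $n=Vm$ for an integer $V\ge3$. An *estimator* is any measurable, symmetric, real function of $m$ observations. We write $\hat\Psi(B)$ for its value on an index set $B$ of size $m$. Randomized and order-dependent algorithms are included: append two independent uniform variables to each observation, sort by the first, and seed with the sum of the second modulo one.

A number $\mu$ is an *$e$-median* if
$$P\{\hat\Psi(B)>\mu\}\le\tfrac12+e,\qquad P\{\hat\Psi(B)<\mu\}\le\tfrac12+e .$$
Thus the parameter $\Psi(P_0)$ is an $e$-median exactly when the median bias is at most $e$.

A sequence of estimators is *asymptotically linear about $\xi_n$* if
$$\hat\Psi(B)=\xi_n+\frac1m\sum_{i\in B}\varphi_n(O_i)+o_p(\sigma_n/\sqrt n),\tag{1}$$
where $\varphi_n$ has mean zero and variance $\sigma_n^2\in(0,\infty)$ and satisfies the Lindeberg condition. This includes the usual case $\varphi_n=\varphi$, $\xi_n=\Psi(P_0)$, and allows $\sigma_n\to\infty$. The *Wald interval* is $\xi_n+P_n\varphi_n\pm z\sigma_n/\sqrt n$. In the usual case its center is first-order equivalent to the full-sample estimate.

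Let $Z$ be standard normal, with distribution function $\Phi$, quantiles $z_u$ and hazard $H=\Phi'/(1-\Phi)$. For real $V>0$ and $z>0$, define
$$\pi_z(c)=P(|Z+c|>z),\qquad k_V(c)=V\log\{2\Phi(c/\sqrt V)\},\qquad \alpha_V(z)=\sup_{c\ge0}\,e^{-k_V(c)}\pi_z(c).$$
Taking $c=0$ and $c\to\infty$ shows that $\alpha_V(z)\ge\max\{\pi_z(0),2^{-V}\}$.

## 4. Certified $V$-fold Procedure

Under (1), a fit within one fold is a fold mean of the influence function to first order, as is a jackknife pseudo-value. This has two observable consequences. The average of the $V$ fold estimates does not depend on the partition. Also, replacing a fraction $t$ of a fold changes its estimate by a Gaussian amount with variance proportional to $t$. Algorithm 1 checks both.

Fix a tolerance $\delta\in(0,1/4)$ and put $J=\lceil\log_2(1/\delta)\rceil$. We assume throughout that $2^J$ divides $m$, which can be arranged by discarding fewer than $V2^J$ observations.

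> **Algorithm 1.** Certified $V$-fold confidence interval
>
> **Input:** estimator $\hat\Psi$, data, $V$, critical value $z$, tolerance $\delta$, number of partitions $K$.
>
> 1. For $k=1,\dots,K$, permute the indices at random and cut them into consecutive folds $B_1,\dots,B_V$. For $j=0,\dots,J$, let $B_1^{(j)}$ be $B_1$ with its first $m/2^j$ indices replaced by the first $m/2^j$ indices of $B_2$. Compute
> $$A_k=\frac1V\sum_{v=1}^V\hat\Psi(B_v),\qquad U_{kj}=\Big(\frac{2^{j}}{2V}\Big)^{1/2}\{\hat\Psi(B_1)-\hat\Psi(B_1^{(j)})\}.$$
> 2. Set $\hat x=\operatorname{median}_kA_k$ and $\widehat{SE}=\operatorname{median}_k|U_{k0}|/z_{3/4}$.
> 3. *Certify* if $\widehat{SE}>0$ and both of the following hold.
>    - (C1) $|A_k-\hat x|\le\delta\,\widehat{SE}$ for at least $(1-\delta)K$ values of $k$.
>    - (C2) For each $j$, the empirical distribution function of $(U_{kj}/\widehat{SE})_{k\le K}$ is uniformly within $\delta$ of $\Phi$.
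> 4. **Return** $\hat C=[\hat x\pm z\,\widehat{SE}]$ if certified. Otherwise return the interval from the smallest to the largest of the $KV$ fold estimates.

Condition (C1) is the within-fold counterpart of the bias diagnostic of Li et al. Condition (C2) detects linear statistics dominated by a few observations, which would pass (C1).

The algorithm uses $K(V+J)$ fits. In either branch, the length of $\hat C$ is at most a constant, depending on $z$ and $V$, times the range of the fold estimates. For fixed $K$ the interval therefore shrinks at the estimator's own rate, whatever that rate is.

## 5. Properties of the Certified Procedure

### 5.1 Arbitrary estimators

**Theorem 1 (Uniform coverage).** *Fix $V\ge3$, $z>0$ and $\varepsilon>0$. There are $\delta_0>0$ and $K_0$, depending only on these three numbers, such that for all $\delta\le\delta_0$ and $K\ge K_0$,*
$$P(\mu\notin\hat C)\le\alpha_V(z)+\varepsilon$$
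*for every $n$, every $P_0$, every estimator and every $\delta_0$-median $\mu$.*

*Proof.* See Appendix A.

The idea is as follows. Certification forces the estimator to agree, on the certified samples, with one fixed linear statistic. The median can lie $c$ standard errors from the center of that statistic only if the agreement fails on a fraction $1-1/\{2\Phi(c/\sqrt V)\}$ of folds. A sample containing $V$ folds conceals this failure with probability at most $e^{-k_V(c)}$, even conditionally on the value of the linear statistic. The Wald interval then misses with probability $\pi_z(c)$.

### 5.2 Asymptotically linear estimators

**Theorem 2 (Efficiency and its converse).**

*(a) Fix $\delta$ and $t>0$, and suppose (1) holds. Consider the event that the algorithm certifies and both endpoints of $\hat C$ are within $t\sigma_n/\sqrt n$ of the Wald endpoints. If $K=K_n\to\infty$, its probability tends to one. If $K$ is fixed, its lower limit is at least $1-p_K$, where $p_K\to0$ does not depend on the estimator or on $P_0$.*

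*(b) Conversely, suppose the probability of certification tends to one along a sequence with $\delta\to0$ and $K\to\infty$. Then (1) holds for some $\xi_n$ and $\varphi_n$.*

*Proof.* See Appendix A.

### 5.3 Optimality and the number of folds

The bound in Theorem 1 cannot be improved, even if the estimator is known to be the sample mean.

**Theorem 3 (Lower bounds).** *Let $\hat\Psi$ be the mean of $m$ real observations, $\mu$ its median, and $C_n$ any interval computed from $n$ observations.*

*(a) Suppose $n/m\to V\in[1,\infty)$ and, under $N(0,1)$, the endpoints of $C_n$ are $\bar O_n\pm z/\sqrt n+o_p(n^{-1/2})$. Then $\liminf_n\sup_{P_0}P(\mu\notin C_n)\ge\alpha_V(z)$.*

*(b) If $C_n$ is almost surely bounded under $N(0,1)$, then $\sup_{P_0}P(\mu\notin C_n)\ge2^{-n/m}$.*

*Proof.* See Appendix A.

It remains to determine when $\alpha_V(z)$ equals the nominal level.

**Lemma 1.** *Let $z=z_{1-\alpha/2}$. Then $\alpha_V(z)=\alpha$ whenever $V\ge\frac\pi2H(z)^2$. For $\alpha=0.05$, equality holds for all $V\ge5$.*

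*Proof.* See Appendix A.

**Corollary 1 (Five folds).** *Let $V\ge5$ and $\eta>0$. There are fixed $z$, $\delta$ and $K$ with both of the following properties.*

1. *For every $n$, $P_0$ and estimator, $\hat C$ covers each median with probability at least $0.95$.*
2. *Under (1), with limiting probability at least $1-\eta$, $\hat C$ is at most $1+\eta$ times as long as the 95% Wald interval.*

*For $V\le4$, no almost surely bounded interval has the first property.*

*Proof.* See Appendix A.

**Remark 1.** Theorem 3(b) explains why we fit within folds. At the leave-fold-out size $m=n-n/V$, every bounded interval has worst-case noncoverage at least $1/4$ for the median.

## 6. Simultaneous Confidence Bands

Let $\hat\Psi$ have $d$ components, with $d$ fixed. Run Algorithm 1 on each component, using the same permutations. Let $\hat q$ be the empirical $(1-\alpha)$-quantile, over $k$, of $\max_a|U^{(a)}_{k0}|/\widehat{SE}_a$. If every component is certified, report $\hat x_a\pm\hat q\,\widehat{SE}_a$ for $a=1,\dots,d$. Otherwise report the $d$ ranges.

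**Theorem 4 (Simultaneous coverage).** *Let $V\ge\max\{3,\frac\pi2H(z_{1-\alpha/(2d)})^2\}$ and $\varepsilon>0$. There are $\delta_0$ and $K_0$ such that, for $\delta\le\delta_0$ and $K\ge K_0$, the band covers any vector of componentwise $\delta_0$-medians with probability at least $1-\alpha-\varepsilon$, for every $n$, $P_0$ and estimator.*

*Suppose also that each component satisfies (1) and the influence-function correlation matrix converges to $R$. For fixed $\delta$ and $K\to\infty$, the band is then asymptotically the Wald band whose critical value is the $(1-\alpha)$-quantile of $\|N(0,R)\|_\infty$.*

*Proof.* See Appendix A.

The required $V$ grows like $\pi\log(d/\alpha)$. For a 95% band at 20 points, $V=18$ suffices.

## 7. Extension to Biased Estimators and Slower Convergence Rates

An estimator tuned for prediction may have bias comparable to its standard error, so that $\Psi(P_0)$ is not an approximate median. Some assumption is then unavoidable, because refits cannot reveal a constant added to every estimate. We assume only that more data reduce the bias.

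Fix an integer $r\ge2$ and $\gamma\in(0,1)$, and let the estimator be defined at sizes $m$ and $m/r$.

**Assumption 1 (Shrinking bias).** There are $\delta_0$-medians $\mu$ at size $m$ and $\mu'$ at size $m/r$ with $|\mu-\Psi(P_0)|\le\gamma|\mu'-\Psi(P_0)|$.

Run Algorithm 1 with $rV$ folds, where $2^J$ divides $m/r$. In each partition, also fit the union of the first $r$ folds. For certification, require in addition that this fit lie within $\delta\,\widehat{SE}$ of the average of those $r$ fold estimates in at least $(1-\delta)K$ partitions. If certification fails, take the range of the fold fits and union fits, and extend it on each side by $\gamma/(1-\gamma)$ times its length.

**Theorem 5 (Coverage under bias).** *Put $\kappa=(1+\gamma/\sqrt r)/(1-\gamma)$. For every $\varepsilon>0$ there are $\delta_0$ and $K_0$ such that, for $\delta\le\delta_0$ and $K\ge K_0$,*
$$P\{\Psi(P_0)\notin\hat C\}\le\max\{\alpha_{V/\kappa^2}(z),\,2^{1-V}\}+\varepsilon$$
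*for every $n$, $P_0$ and estimator satisfying Assumption 1. Theorem 2(a) continues to hold if (1) holds at both sizes with the same $\xi_n$ and $\varphi_n$.*

*Proof.* See Appendix A.

**Corollary 2 (Arbitrary limit laws).** *Suppose $\tau_m\{\hat\Psi(B)-\Psi(P_0)\}$ converges to a continuous distribution, where $\tau_m$ is regularly varying with index $\beta$ and $r^{-\beta}<\gamma$. If $z=z_{0.975}$ and $V\ge5\kappa^2$, the interval of Theorem 5 has coverage at least $0.95-\varepsilon$ for all large $n$.*

*Proof.* See Appendix A.

The limit need not be Gaussian, symmetric or centered. For example, $r=16$, $\gamma=1/3$ and $V=14$ cover every rate $n^\beta(\log n)^a$ with $\beta\ge2/5$, without undersmoothing.

## 8. Discussion

Asymptotic linearity has usually served to justify both the validity of an interval and its length. The results above show that it is needed only for length. For validity it suffices to control the median bias, and the worst case over all algorithms is already attained by a contaminated sample mean.

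### 8.1 Choosing the inputs

The number of folds is determined by $\alpha_V(z)$. Taking the smallest admissible $V$ keeps the refits large. For a given tolerance, $K$ should be large compared with $\delta^{-2}\log J$, so that linear estimators are certified.

### 8.2 Scope and limitations

The constants $\delta_0$ and $K_0$ come from a compactness argument. They do not depend on $n$, $P_0$ or the estimator, but we give no numerical values and report no simulations. The procedure needs many more fits than the $V$-fold jackknife, and the fallback interval can be conservative. Statements about $\Psi(P_0)$ require small median bias or Assumption 1, neither of which the algorithm checks. Finally, the threshold is sharp for Theorem 1, while the conditions on $V$ in Sections 6 and 7 are only sufficient.

## Appendix A. Proofs

### A.1 Tools

We use three published results.

- **DKW inequality** (Massart, 1990). The empirical distribution function of $K$ i.i.d. variables is uniformly within $t$ of the true one, except with probability at most $2e^{-2Kt^2}$.
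- **Permutation CLT** (Hájek, 1961, with the Cramér–Wold device). Let vectors $a_1,\dots,a_N$ satisfy $\max_i|a_i-\bar a|\to0$ and $\sum_i(a_i-\bar a)(a_i-\bar a)'\to\Sigma$. Split them at random into a fixed number $q$ of equal groups, with sums $W_l$. Then $(W_l-\bar W)_{l\le q}$ converges in law to $(Z_l-\bar Z)_{l\le q}$, where the $Z_l$ are i.i.d. $N(0,\Sigma/q)$.
- **Finner's inequality** (Finner, 1992). Let each event $\Gamma_l$ depend on a subset of a family of independent variables, with every variable in at most $M$ of the subsets. Then $P(\bigcap_l\Gamma_l)\le\prod_lP(\Gamma_l)^{1/M}$.

For the next two lemmas, $X=(X_1,\dots,X_N)$ has i.i.d. coordinates. A random set $I$ contains each index independently with probability $1/2$. The vector $X'$ equals $X$ on $I$ and is resampled elsewhere. The first lemma is a weak form of the result of Mossel et al. (2013).

**Lemma 2.** *If $P(X\in A)\ge\epsilon$ and $P(X\in B)\ge\epsilon$, then $P(X\in A,\,X'\in B)\ge\epsilon^{1+2/\epsilon}$.*

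*Proof.* Put $\mathcal Tf(X)=E\{f(X')\mid X\}$. We claim that $E\log\mathcal Tf\ge2\log E\sqrt f$ for bounded $f\ge0$.

For $N=1$, normalize $Ef=1$, so that $\mathcal Tf=(1+f)/2$. The function $\log\frac{1+u}2-2(\sqrt u-1)+\frac{u-1}2$ vanishes at $u=1$. Its derivative, $\frac1{1+u}+\frac12-u^{-1/2}$, has the sign of $u-1$, so the function is nonnegative. Hence
$$E\log\mathcal Tf\ge2(E\sqrt f-1)\ge2\log E\sqrt f.$$
The claim for general $N$ follows one coordinate at a time, because $f\mapsto(E\sqrt f)^2$ is concave.

Take $f=1_B$. Since $\log\mathcal Tf\le0$, we get $E(\log\mathcal Tf\mid X\in A)\ge2\epsilon^{-1}\log\epsilon$. Jensen's inequality completes the proof. ∎

The next lemma says that a quantity which, on an event $G$, can be recovered from half the data is nearly constant on $G$.

**Lemma 3.** *There is a universal bounded nondecreasing function $\omega$, with $\omega(0+)=0$, such that the following hold for all $t>0$.*

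*(a) Let $G$ be an event determined by $X$, let $a=a(X)$, and let $h$ be a function of $(I,X_I)$ and independent randomness. Let $\xi$ be a median of $a$ given $G$. If $P(G,|a-h|>t)\le\eta$, then $P(G,|a-\xi|>2t)\le\omega(\eta)$.*

*(b) Let $G$ be symmetric, and let $h$ be a symmetric function of $k\le N/3$ coordinates. Let $R_1,R_2$ be disjoint $k$-sets. There is a constant $\xi$, not depending on $t$, such that $P(G,|h(R_1)-h(R_2)|>t)\le\eta$ implies*
$$P(G,|h(R_1)-\xi|>6t)\le4\eta+\omega(4\eta+e^{-N/18}).$$

*Proof.* (a) Take $\epsilon$ with $\epsilon^{1+2/\epsilon}>2\eta$. It suffices to prove the bound $2\epsilon$, so assume $P(G)\ge2\epsilon$. Then $A=G\cap\{a\le\xi\}$ has probability at least $\epsilon$. Let $B=G\cap\{a>\xi+2t\}$. If $X\in A$ and $X'\in B$, their common value of $h$ is more than $t$ from $a(X)$ or from $a(X')$. This has probability at most $2\eta$, so $P(B)<\epsilon$ by Lemma 2. The lower tail is handled in the same way.

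(b) Draw two independent uniform $k$-sets $R,R'$, and a third uniformly among those disjoint from both. Comparing each with the third gives $P(G,|h(R)-h(R')|>2t)\le2\eta$. Let $a(X)$ be the median of $h$ over all $k$-sets. Given $X$, the value $h(R')$ lies weakly on each side of $a$ with probability at least $1/2$. Hence $P(G,|h(R)-a|>2t)\le4\eta$.

We may draw $R$ from $I$ unless $|I|<k$, which has probability at most $e^{-N/18}$ by Hoeffding's inequality. Now apply (a) with $2t$ in place of $t$. ∎

Taking lower medians throughout makes $\xi$ measurable in any variables on which we condition.

### A.2 Linearization on the certified event

In A.2–A.4 we consider an arbitrary sequence of sample sizes, distributions and estimators, along which $\delta\to0$ and $K\to\infty$. The index is suppressed, and we pass to subsequences freely. Since $2^J$ divides $m$, we have $m\to\infty$. The target $\mu$ is an $e$-median with $e\to0$.

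Let $S$ be the unordered sample. Given $S$, the replicates in Algorithm 1 are i.i.d. They are distributed as the values $(A,U_0,\dots,U_J)$ computed from the original order, and $B_1,\dots,B_V$ now denote the folds in that order. Let $x(S)$ be the conditional median of $A$, and let $s(S)$ be that of $|U_0|/z_{3/4}$. Define
$$\Delta(S)=E\Big\{1\wedge\frac{|A-x(S)|}{s(S)}\,\Big|\,S\Big\}+\sum_{j=0}^J2^{-j}\sup_t\big|P\{U_j\le t\,s(S)\mid S\}-\Phi(t)\big|,$$
with $\Delta=\infty$ if $s(S)=0$.

Apply the DKW inequality given $S$ to $A$ and to each fixed $U_j$. Together with (C1) and (C2), it shows that on the event of certification
$$\widehat{SE}/s(S)=1+o_p(1),\qquad\{\hat x-x(S)\}/s(S)=o_p(1),\qquad\Delta(S)=o_p(1).\tag{2}$$
Hence there are constants $\epsilon\to0$ such that the symmetric event $G=\{\Delta(S)\le\epsilon\}$ satisfies $P(\text{certify},\,G^c)\to0$.

We may assume $P(G)\to p$. When $p>0$, put $Q=P(\cdot\mid G)$. The observations are exchangeable under $Q$.

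For $L$ dividing $m$, cut the sample into $N=VL$ consecutive *blocks* $b_1,\dots,b_N$, so that each fold consists of $L$ blocks.

**Proposition 1.** *Let $G$ be any symmetric event with $P(G)\to p>0$ and $\sup_G\Delta\to0$. Let $L\to\infty$ sufficiently slowly through powers of two. After multiplying the estimators by positive constants, there are constants $\xi$ and functions $\ell$ of one block such that*
$$\hat\Psi(B_1)=\xi+\sum_{b\subset B_1}\ell(b)+o_Q(1),\qquad E\ell=0,\quad\sup|\ell|\to0,\quad L\,E\ell^2\to V.\tag{3}$$
*With $T=V^{-1}\sum_{l\le N}\ell(b_l)$, we also have $x(S)=\xi+T+o_Q(1)$ and $s(S)=1+o_Q(1)$.*

Expectations are under $P$ throughout.

*Proof.* **Step 1: a common scale.** The variable $U_2$ uses $5m/4\le5n/12$ observations. With probability tending to one they can be drawn from a random half $I$. On $G$, the ratio $U_2/s(S)$ is asymptotically standard normal. Apply Lemma 3(a) with $a=\log s(S)$, $h=\log|U_2|$ and $t$ large. It shows that $\log s(S)$ minus a constant is tight under $Q$. Rescale the estimator so that this constant is zero.

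**Step 2: the effect of a swap does not depend on the rest of the fold.** Fix $L=2^j\ge2$ for now. For blocks $b,b'$ and a set $R$ of $m-m/L$ other observations, put
$$D(b,b';R)=\hat\Psi(b\cup R)-\hat\Psi(b'\cup R).$$
Write $B_1=b\cup R_1$ and $B_2=b'\cup R_2$. Exchanging $b$ and $b'$ changes $VA$ by $D(b,b';R_2)-D(b,b';R_1)$. Both partitions have $A=x(S)+o_Q(1)$, so this difference is $o_Q(1)$.

Condition on $(b,b')$ under $P$, and apply Lemma 3(b) to the remaining $n-2m/L$ observations with $h=D(b,b';\cdot)$. Averaging over $(b,b')$ by bounded convergence gives a function $\psi$ with
$$D(b,b';R)=\psi(b,b')+o_Q(1).$$
By exchangeability this holds for every choice of disjoint index sets. Using one $R$ for three blocks, and then telescoping from $B_1$ to $B_2$, we obtain
$$\psi(b_1,b_3)-\psi(b_2,b_3)-\psi(b_1,b_2)=o_Q(1),\tag{4}$$
$$\hat\Psi(B_1)-\hat\Psi(B_2)=\sum_{l=1}^L\psi(b_l,b_{L+l})+o_Q(1).\tag{5}$$

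Put $\tau=L^{-1/4}$ and $G_L=G\cap\{s(S)\le L^{1/8}\}$. Since $D(b_1,b_{L+1};B_1\setminus b_1)=(2V/L)^{1/2}U_j$, the Gaussian tail bound gives
$$P\{G_L,\ |\psi(b_1,b_2)|>\tau\}\le\beta_L+o(1),\qquad\beta_L=2\exp\{-L^{1/4}/(16V)\}.\tag{6}$$

**Step 3: from pairs to single blocks.** Let $\bar\psi$ be $\psi$ clipped to $[-\tau,\tau]$, and define $\ell(b)=E\,\bar\psi(b,\tilde b)$ for an independent block $\tilde b$. Let $\zeta$ be the left side of (4) with $\bar\psi$ in place of $\psi$. Then $|\zeta|\le3\tau$ and
$$\ell(b_1)-\ell(b_2)-\bar\psi(b_1,b_2)=E(\zeta\mid b_1,b_2).$$
By (4) and (6), $E(1_{G_L}|\zeta|)\le9\beta_L+o(1)$. This controls $\zeta$ only on $G_L$, whereas $\ell$ averages over all blocks.

To bridge the gap, let $w_2=P(G_L\mid b_1,b_2)$ and $w_3=P(G_L\mid b_1,b_2,b_3)$. Given $(b_1,b_2)$, the projections of $1_{G_L}-w_2$ on the other $N-2$ blocks are orthogonal and have equal variances. Bessel's inequality gives $E\{(w_3-w_2)^2\mid b_1,b_2\}\le w_2/(N-2)$. Chebyshev's inequality then gives
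$$w_2\,P(w_3<w_2/2\mid b_1,b_2)\le4/(N-2).$$
Therefore
$$E\big\{1_{G_L}|E(\zeta\mid b_1,b_2)|\big\}\le E(w_2|\zeta|)\le2E(w_3|\zeta|)+\frac{12\tau}{N-2}\le18\beta_L+\frac{12\tau}{N-2}+o(1).$$

Summed over the $L$ pairs in (5), these errors total at most $18L\beta_L+12\tau+o(1)$. Clipping on $G_L$ has probability at most $L\beta_L+o(1)$. These bounds vanish as $L\to\infty$, and so does $\limsup P(G\setminus G_L)$ by Step 1.

Thus, if $L\to\infty$ slowly enough, $h(B)=\hat\Psi(B)-\sum_{b\subset B}\ell(b)$ satisfies $h(B_1)-h(B_2)=o_Q(1)$. Center $\ell$, so that $|\ell|\le2\tau$. Lemma 3(b), applied with blocks as coordinates, gives $h(B_1)=\xi+o_Q(1)$.

**Step 4: the variance.** Let $v=L\,E\ell^2$. If $v\to0$ along a subsequence, then $U_0=o_Q(1)$. If $v\to\infty$, the Lindeberg theorem gives $|U_0|\to\infty$ in $Q$-probability. Both contradict Step 1. We may therefore rescale by factors bounded away from zero and infinity so that $v=V$, which proves (3).

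Averaging (3) over folds gives $A=\xi+T+o_Q(1)$, and hence the claim for $x(S)$. Finally, $\sum_l\ell(b_l)^2\to V^2$ in probability. By the permutation CLT, the linear approximation to $U_0$ is asymptotically $N(0,1)$ given the unordered blocks, and hence given $S$. Thus $s(S)=1+o_Q(1)$. ∎

### A.3 Locating the median

For use with bands, we allow $\ell$ in (3) to be vector-valued, with $L\operatorname{Cov}(\ell)\to VR$ for a correlation matrix $R$. In the scalar case $R=1$.

Under $P$, the variable $T$ converges to $N(0,R)$. Along a subsequence, $P(G,\,T\in\cdot)$ converges weakly to a measure with density $g\le1$ relative to $N(0,R)$. Put $g^*=\operatorname{ess\,sup}g$. We may also assume $\xi_a-\mu_a\to c_a\in[-\infty,\infty]$ for each component $a$.

**Proposition 2.** *Suppose (3) holds and each fixed power of two eventually divides $L$. Then $g^*\le e^{-k_V(|c_a|)}$ for every $a$.*

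*Proof.* Let $Y=\sum_{b\subset B_1}\ell(b)$. Choose $t\to0$ so that $\Gamma=\{|\hat\Psi(B_1)-\xi-Y|\le t\}$ satisfies $P(G\setminus\Gamma)\to0$. Along a subsequence, $P(\Gamma,\,Y\in\cdot)$ converges to a measure with density $f\le1$ relative to $N(0,VR)$. We show that
$$g(x)\le f(y)^V\quad\text{for almost all }x,y\text{ in the range of }R.\tag{7}$$

Fix a power of two $M$. Merge the blocks into $VM$ consecutive groups, and let $W_l$ be the sum of $\ell$ over group $l$. The $W_l$ converge to i.i.d. $N(0,VR/M)$ variables. By the permutation CLT, the deviations $W_l-\bar W$ are asymptotically independent of the unordered blocks, and hence of $(1_G,T)$. So $P\{G,(W_l)\in\cdot\}$ has limiting density $g(\sum_lw_l/V)$ relative to the Gaussian limit. Since $\Gamma$ is symmetric in the blocks of $B_1$, the same argument gives $P\{\Gamma,(W_l)_{l\le M}\in\cdot\}$ the limiting density $f(\sum_{l\le M}w_l)$.

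Set $a_l=y/M$ for $l<VM$, and choose $a_{VM}$ so that $\sum_la_l=Vx$. For $0<u<V/M$, let $\rho_l$ be the density of $N(a_l,uR)$ relative to $N(0,VR/M)$. Extend it off the range of $R$ by orthogonal projection, so that it is bounded and continuous. Let $\tilde P$ have density proportional to $\prod_l\rho_l(W_l)$ relative to $P$.

This density is bounded along the sequence. Under $\tilde P$ the groups are independent, and the first $VM-1$ are identically distributed. With $Z_R\sim N(0,R)$,
$$\tilde P(G)\to E\,g\big(x+\sqrt{Mu/V}\,Z_R\big),\qquad\tilde P(\Gamma)\to E\,f\big(y+\sqrt{Mu}\,Z_R\big).$$

Arrange the first $VM-1$ groups on a circle. Let $\Gamma_l$ be the analogue of $\Gamma$ for the $M$ consecutive groups starting at $l$. By symmetry $P(G\setminus\Gamma_l)\to0$, and hence $\tilde P(G\setminus\Gamma_l)\to0$. Each of these groups lies in $M$ windows, so Finner's inequality gives
$$\tilde P(G)\le\tilde P(\Gamma)^{V-1/M}+o(1).$$
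Pass to the limit, let $u\to0$ at Lebesgue points $x$ of $g$ and $y$ of $f$, and then let $M\to\infty$. This proves (7).

If $c_a\ge0$, then
$$\tfrac12\ge\limsup P\{\hat\Psi_a(B_1)>\mu_a\}\ge\liminf P(\Gamma,\ Y_a>\mu_a-\xi_a+t)\ge(g^*)^{1/V}\,\Phi(c_a/\sqrt V).$$
The case $c_a<0$ is symmetric. ∎

### A.4 The fallback interval

For a scalar estimator, let $\mathcal M$ be the event that $\mu$ lies outside the range of the $K$ first-fold estimates. Let $E_+$ be the event that $\hat\Psi(B_v)>\mu$ for all $v\le V$, and let $E_-$ be the event that all are below $\mu$. By independence, $P(E_\pm)\le2^{-V}+o(1)$. The next result shows that the errors of the two branches do not add.

**Proposition 3.** *Suppose $P(G)\to0$, or $P(G)\to p>0$ and (3) holds. Along a subsequence, either $P(\mathcal M)\to0$, or $P\{(\mathcal M\cup G)\setminus E\}\to0$ for one of $E=E_+$ and $E=E_-$.*

*Proof.* Let $F_+$ be the symmetric event that at most a fraction $K^{-1/2}$ of all $m$-subsets have $\hat\Psi\le\mu$. Define $F_-$ in the same way with $\hat\Psi\ge\mu$. Then
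$$P\{\mathcal M\setminus(F_+\cup F_-)\}\le2(1-K^{-1/2})^K,\qquad P(F_\pm\setminus E_\pm)\le VK^{-1/2}.$$
If both $P(F_+)$ and $P(F_-)$ tend to zero, we are done. Otherwise assume, by symmetry, that $P(F_+)$ has a positive limit.

With observations as coordinates, draw an $m$-subset from the part shared by $X$ and $X'$. Its estimate is at most $\mu$ or at least $\mu$, so
$$P(X\in F_+,\,X'\in F_-)\le2K^{-1/2}+e^{-n/18}.$$
Lemma 2 gives $P(F_-)\to0$, and hence $P(\mathcal M\setminus E_+)\to0$.

It remains to treat $G$ when $p>0$. By (3), it suffices to show that $c=\lim(\xi-\mu)=+\infty$. Suppose not, and now use blocks as coordinates. Draw $q$ independent uniform sets of $L$ blocks from $I$.

On $\{X'\in F_+\}$, all $q$ estimates exceed $\mu$, up to an event of probability $o(1)$. On $\{X\in G\}$ they equal $\xi+Y_l+o_p(1)$, where $Y_l$ is the sum of $\ell$ over the $l$th set. Two such sets overlap in a fraction tending to $2/V$. By the Lindeberg theorem, $(Y_l)$ therefore converges to a centered Gaussian vector $(Y_l^\infty)$ with variances $V$ and covariances $2$. It follows that
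$$\limsup P(X\in G,\,X'\in F_+)\le P\Big(\min_{l\le q}Y_l^\infty\ge-c\Big).$$
Since $V>2$, the right side tends to zero as $q\to\infty$. This contradicts Lemma 2. ∎

### A.5 Proofs for Section 5

*Proof of Theorem 1.* If the theorem fails, there is a sequence as in A.2 along which noncoverage exceeds $\alpha_V(z)+\varepsilon$. Up to probability $o(1)$, noncoverage implies either $\mathcal M$, or $G$ together with a miss by the certified interval.

In the second alternative of Proposition 3, noncoverage is asymptotically at most $2^{-V}\le\alpha_V(z)$. In the first, it tends to zero if $p=0$. If $p>0$, then (2) and Propositions 1 and 2 bound its upper limit by
$$E\{g(Z)1(|Z+c|\ge z)\}\le g^*\pi_z(|c|)\le e^{-k_V(|c|)}\pi_z(|c|)\le\alpha_V(z).$$
Each case is a contradiction. ∎

*Proof of Theorem 2.* (a) Scale so that $\sigma_n=\sqrt n$. Every refit uses $m$ i.i.d. observations. By Markov's inequality, the conditional probability given $S$ that its remainder in (1) exceeds a fixed positive number is $o_p(1)$. The Lindeberg condition gives $P_n\varphi_n^2/\sigma_n^2\to1$ and $\max_i|\varphi_n(O_i)|/n\to0$ in probability.

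Hence, given $S$, the variable $A$ concentrates at $\xi_n+P_n\varphi_n$, and each $U_j$ converges to $N(0,1)$ by the permutation CLT. By the DKW inequality, all $J+2$ empirical distribution functions are within $K^{-1/4}$ of the conditional ones, except with probability at most $2(J+2)e^{-2\sqrt K}$. On that event,
$$\hat x=\xi_n+P_n\varphi_n+o_p(1),\qquad\widehat{SE}=1+O(K^{-1/4})+o_p(1),$$
with a universal constant. So (C1), (C2) and the endpoint bound hold once $K$ exceeds a number depending only on $(\delta,t,z)$.

(b) Here $P(G)\to1$, so (3) holds under $P$. Let $Y$ be the sum in (3), and let $Y'$ be the same sum after a random permutation of the observations in $B_1$. Symmetry of $\hat\Psi$ gives $Y-Y'=o_p(1)$. Since $EY^4$ is bounded, $E(Y-Y')^2\to0$. Thus $Y$ is $L^2$-close to its average over permutations.

That average is $L$ times a U-statistic on $m$ observations, whose kernel is the symmetrization of $\ell$ and has order $m/L$. Let $v_k$ be the variance of the kernel's Hoeffding component of order $k$. The corresponding component of the average has variance
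$$L^2v_k\binom{m/L}{k}\Big/\binom mk\le L^{2-k}v_k.$$
The components with $k\ge2$ therefore have total variance at most $E\ell^2\to0$. What remains is $\sum_{i\in B_1}\ell_1(O_i)$, with $E\ell_1=0$, $\sup|\ell_1|\to0$ and $mE\ell_1^2\to V$. Take $\varphi_n=m\ell_1$ and undo the rescaling. ∎

*Proof of Theorem 3.* (a) Fix $c\ge0$, put $\lambda=k_V(c)$, and let $P_0$ mix $N(0,1)$ with mass $\lambda/n$ at $-n$. Then
$$P\{\sqrt n\,\hat\Psi(B)>t\}\to e^{-\lambda/V}\Phi(-t/\sqrt V).$$
The limit is strictly decreasing in $t$ and equals $1/2$ at $t=-c$, so $\sqrt n\,\mu\to-c$. With probability tending to $e^{-\lambda}$, no observation is contaminated. Given this event the sample is standard normal, and $C_n$ misses $\mu$ with probability tending to $\pi_z(c)$. Take the supremum over $c$.

(b) Mix $N(0,1)$ with mass $\rho$ at $-a$, where $(1-\rho)^m<1/2$. As $a\to\infty$, the median tends to $-\infty$. The law of $C_n$ on uncontaminated samples does not change. Noncoverage is therefore at least $(1-\rho)^n$ in the limit. Let $(1-\rho)^m\uparrow1/2$. ∎

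The function $u\mapsto\log\{2\Phi(u)\}$ is concave and vanishes at zero. Consequently
$$k_{a^2V}(c/a)\ge k_V(c)\qquad(a\ge1,\ c\ge0).\tag{8}$$
In particular, $k_V(c)$ is nondecreasing in $V$.

*Proof of Lemma 1.* We first show that, for $q\ge0$ and $V\ge\frac\pi2H(q)^2$,
$$\Phi(c-q)/\Phi(-q)\le e^{k_V(c)}\qquad(c\ge0).\tag{9}$$
Both sides equal one at $c=0$. The logarithmic derivative of the right side minus that of the left is $\sqrt V\,H(-c/\sqrt V)-H(q-c)$, which is nonnegative at zero by assumption. The hazard $H$ is increasing and convex (Sampford, 1953). So this difference is nondecreasing while $q-c\ge-c/\sqrt V$. Afterwards it is nonnegative because $V\ge1$. This proves (9). Since $\pi_z(c)\le2\Phi(c-z)$, the first claim follows.

For the second, it suffices to prove $\pi_z\le F$, where $z=z_{0.975}$ and $F(c)=0.05\{2\Phi(c/\sqrt5)\}^5$. The following values are rounded to three decimals.

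| $c$ | 0 | 0.5 | 1 | 1.5 | 2 | 3.1 |
|---|---|---|---|---|---|---|
| $\pi_z(c)$ | 0.050 | 0.079 | 0.170 | 0.323 | 0.516 | 0.873 |
| $F(c)$ | 0.050 | 0.113 | 0.220 | 0.377 | 0.573 | 1.038 |
| $F'(c)$ | 0.089 | 0.167 | 0.264 | 0.358 | 0.421 | 0.386 |

The function $\pi_z$ is convex on $[0,z]$, and $\pi_z'<0.4$ everywhere. The function $F'$ is log-concave, hence unimodal. Since $F'(2)>F'(1.5)$, $F$ is convex on $[0,1.5]$.

- On $[0,0.5]$, the tangent to $F$ at $0$ equals $\pi_z$ at $0$ and exceeds $0.09$ at $0.5$. It therefore lies between $\pi_z$ and $F$.
- On $[0.5,1.5]$, the same is true of the tangent at $1$, whose endpoint values exceed $0.085$ and $0.35$.
- On $[1.5,2]$, we have $F'>0.35$, so $F-\pi_z>0.05-0.5(0.05)>0$.
- On $[2,3.1]$, we have $F'>0.38$, so $F-\pi_z>0.05-1.1(0.02)>0$.
- For $c\ge3.1$, we have $F>1$. ∎

*Proof of Corollary 1.* Take $z=(1+\eta/2)z_{0.975}$. By Lemma 1, the continuous function $e^{-k_V(c)}\pi_z(c)$ is below $0.05$ for each $c$. Its limit at infinity is $2^{-V}<0.05$, so $\alpha_V(z)<0.05$. Apply Theorem 1 with $\varepsilon=0.05-\alpha_V(z)$, fix $\delta=\delta_0$, and increase $K$ as Theorem 2(a) requires. The last statement follows from Theorem 3(b), since $2^{-4}>0.05$. ∎

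### A.6 Proofs for Section 6

*Proof of Theorem 4.* Argue along a sequence as for Theorem 1, with $G$ the intersection of the $d$ componentwise events. Suppose the second alternative of Proposition 3 holds for some component. Then $G$ and all fallback misses lie, up to $o(1)$, in a union of at most $d$ events, each of probability at most $2^{-V}+o(1)$. Lemma 1 gives $2^{-V}\le\alpha_V(z_{1-\alpha/(2d)})=\alpha/d$, which settles this case.

Otherwise only certified misses matter, and we may assume $p>0$. Apply Proposition 1 to each component with a common $L$, and let $R$ be the limiting correlation matrix. By the permutation CLT and the DKW inequality, $\hat q\to q$ on the certified event, where $q$ is the $(1-\alpha)$-quantile of $M_R=\|N(0,R)\|_\infty$. The union bound gives $q\le z_{1-\alpha/(2d)}$. With $c=\max_a|c_a|$, Proposition 2 bounds the limiting noncoverage by
$$e^{-k_V(c)}P(M_R\ge q-c).$$

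The ratio $P(M_R>t)/\Phi(-t)$ is nondecreasing in $t$, by an argument from Chernozhukov et al. (2015). Indeed, $M_R$ is a maximum of distinct standard normal variables $Z_i$. Its density is $\Phi'(t)\sum_iP(Z_j\le t\ \forall j\mid Z_i=t)$, and each summand is nondecreasing in $t$ because correlations are at most one. Thus
$$P(M_R\ge q-c)\le\alpha\,\Phi(c-q)/\Phi(-q),$$
and (9) bounds the limiting noncoverage by $\alpha$.

The efficiency statement follows as in Theorem 2(a), using the vector permutation CLT for $\hat q$. ∎

### A.7 Proofs for Section 7

*Proof of Theorem 5.* Argue along a sequence again. Add to $\Delta(S)$ the term $E[1\wedge\{|D^*|/s(S)\}\mid S]$, where $D^*$ is the discrepancy in the additional check. If $p>0$, Proposition 1 gives (3) at size $m/r$, with $rV$ folds, $L$ blocks per fold and score $\ell$. The additional check then gives (3) at size $m$, with $V$ folds, $rL$ blocks per fold and score $\ell/r$. The two representations share $\xi$ and $T$.

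Assumption 1 implies $|\mu-\Psi(P_0)|\le\frac\gamma{1-\gamma}|\mu-\mu'|$. So the fallback covers $\Psi(P_0)$ whenever both medians lie in the range of the fits. If the second alternative of Proposition 3 holds at either size, the limiting noncoverage is at most $2^{-V}+2^{-rV}\le2^{1-V}$.

Otherwise only certified misses matter, and we may assume $p>0$. Let $c_1$, $c_2$ and $c$ be the limits of $|\xi-\mu|$, $|\xi-\mu'|$ and $|\xi-\Psi(P_0)|$. By Assumption 1,
$$c\le\frac{c_1+\gamma c_2}{1-\gamma}\le\kappa\max(c_1,\sqrt r\,c_2).$$
Proposition 2 at both sizes, followed by two applications of (8), gives
$$-\log g^*\ge\max\{k_V(c_1),\,k_{rV}(c_2)\}\ge k_V(c/\kappa)\ge k_{V/\kappa^2}(c).$$
The limiting noncoverage is therefore at most $g^*\pi_z(c)\le\alpha_{V/\kappa^2}(z)$.

If (1) holds at both sizes, then $D^*=o_p(\sigma_n/\sqrt n)$, and the proof of Theorem 2(a) applies. ∎

*Proof of Corollary 2.* Let $u$ be a median of the limit distribution. By continuity, $\Psi(P_0)+u/\tau_k$ is a $\delta_0$-median at size $k$ for all large $k$. Since $\tau_{m/r}/\tau_m\to r^{-\beta}<\gamma$, Assumption 1 holds for large $n$. Because $\kappa>1$, the integer $V$ is at least six, so $2^{1-V}<0.05$. Theorem 5 and Lemma 1 complete the proof. ∎
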